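# Sharp Risk Bounds for the Bellman Error without Double Sampling or Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one next state per state-action pair, the squared temporal-difference loss estimates the Bellman error $\mathcal E$ plus a variance term $\mathcal V$. Duan, Jin and Li (2021) remove $\mathcal V$ by a second sample or by a completeness assumption, and show that with neither the excess risk need not vanish. We determine what can still be guaranteed. The answer depends on one coverage parameter $\Lambda$, which equals the horizon in on-policy evaluation.

1. For algorithms with output in the class, we find in closed form all pairs $(K,B)$ for which $\mathcal E(\hat f)\le\min_f\{K\mathcal E(f)+B\mathcal V(f)\}+o(1)$ is achievable. Removing $\mathcal V$ entirely costs exactly $K=(\sqrt\Lambda+\sqrt{\Lambda-1})^2$.
2. For unrestricted algorithms the cost is exactly $K=\Lambda$. Fitted Q-iteration over the convex hull attains it.
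3. At $K=\Lambda$ the minimax remainder is of order $n^{-2/3}$, already with two functions per step. We also determine the whole transition around this point.

All upper bounds hold for general classes, in terms of (local) Rademacher complexity.

## 1 Introduction

Statistical learning theory compares an estimator with the best member of a class that may be misspecified. When the difference of their risks cannot be driven to zero, one asks for the smallest constant by which the best risk must be multiplied. That constant can depend on whether the estimator is required to belong to the class (Bousquet et al., 2019).

Duan, Jin and Li (2021) develop agnostic risk bounds for batch reinforcement learning (RL), with the Bellman error as the risk. They start from the identity $\mathbb E\hat L_{\rm B}(f)=\mathcal E(f)+\mathcal V(f)$, where $\hat L_{\rm B}$ is the squared temporal-difference loss. Two independent next states, or a class that contains the Bellman backups, allow them to cancel $\mathcal V$. In the absence of both, they prove an excess risk of $\Omega(\min\{1,\sqrt S/n\})$ on $S$ states.

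That lower bound concerns leading constant one and outputs in the class. It leaves a quantitative question: *with single samples and no completeness, how much of the variance term can be removed, and at what cost?* We show the following.

- For proper algorithms, the trade-off between the leading constant and the remaining variance is an explicit curve. Interpolating between $\hat L_{\rm B}$ and the minimax loss attains every point of it (Section 4).
- For improper algorithms, the variance term can be removed if and only if the leading constant is at least $\Lambda$ (Section 5).
- At leading constant $(1+\gamma)\Lambda$ and for classes of fixed finite size, the minimax remainder has order $\gamma^2$ for $\gamma\le-n^{-1/3}$, order $n^{-2/3}$ for $|\gamma|\le n^{-1/3}$, and order $1/(\gamma n)$ for $n^{-1/3}\le\gamma\le\frac12$ (Section 6).

### 1.1 Related Work

**Bellman error minimization.** Baird (1995) introduced double sampling, as well as mixtures of temporal-difference and residual-gradient updates. The minimax loss is due to Antos et al. (2008); see also Chen and Jiang (2019). Dai et al. (2018) cancel only a fraction of the variance. Our proper estimator uses their weighting, with the convex hull of the class itself as helper class. Sutton and Barto (2018, §11.6) show that the Bellman error is not identifiable under state aliasing. The oracle inequality of Farahmand and Szepesvári (2011) contains the error of a regression estimate of the backups, which is uncontrolled in our setting.

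**Approximation factors.** Earlier factors concern the distance to the value function (Tsitsiklis and Van Roy, 1997; Scherrer, 2010; van der Laan and Kallus, 2025; van der Laan et al., 2026). For linear evaluation they are known up to constants (Mou et al., 2020; Amortila et al., 2023). In on-policy evaluation, converting such a guarantee to the Bellman error by comparing norms loses a factor of order $H^2$, whereas the exact constant turns out to be $H$. We borrow two ideas from this literature: the Pythagorean splitting of the residual, and the pairing of a realizable model with an aliased one.

**Realizable batch RL.** Xie and Jiang (2021) learn without completeness under a strong coverage condition. Foster et al. (2022) and Jia et al. (2024) give lower bounds under weaker ones. Like these lower bounds and that of Duan et al., ours hide a random partition in a large state space.

**Aggregation.** Our fast rates use Q-aggregation (Lecué and Rigollet, 2014) and offset Rademacher processes (Liang et al., 2015). Our correction step is a form of multiaccuracy (Hébert-Johnson et al., 2018). In regression, aggregation achieves the optimal leading constant and the rate $1/n$ simultaneously. For the Bellman error this is impossible.

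### 1.2 Notation

We write $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. The symbols $P$ and $P_n$ denote expectation and sample average. The letter $c$ is a positive constant, absolute unless stated otherwise, that may change between lines. A *mixture* $w$ is a finitely supported distribution on a class, and $f_w=\int f\,dw(f)$. We assume that minima are attained and suprema are measurable, which is automatic for finite classes.

## 2 Preliminaries

Consider an episodic MDP with horizon $H\ge2$, an arbitrary state space, $A$ actions and possibly random rewards in $[0,1]$. Let $V_g(s)=\max_ag(s,a)$ and
$$(\mathcal T_hg)(s,a)=\mathbb E_h[r+V_g(s')\mid s,a].$$

### 2.1 (Local) Rademacher complexity

Let $\mathcal R_n^\rho(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\frac1n\sum_i\sigma_iu(x_i)$, where $x_i\sim\rho$ and the $\sigma_i$ are uniform signs, all independent. Passing to the convex hull leaves this quantity unchanged.

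A nonnegative nondecreasing $\psi$ is sub-root if $\psi(x)/\sqrt x$ is nonincreasing. The *critical radius* $r^\star$ of $\mathcal U$ at $u_o$ is the infimum of the fixed points of sub-root functions that, beyond their fixed point, dominate
$$x\mapsto\mathcal R_n^\rho(\{u\in\mathcal U:\|u-u_o\|_\rho^2\le x\})$$
(Bartlett et al., 2005). In particular, this local complexity is at most $\sqrt{r^\star x}$ for $x>r^\star$.

## 3 Batch RL with Single Samples

The data consist of independent sets $\mathcal D_1,\dots,\mathcal D_H$. Each $\mathcal D_h$ holds $n$ i.i.d. step-$h$ tuples $(s,a,r,s')$ with $(s,a)\sim\mu_h$. Let $\nu_h$ be the law of $s'$.

An algorithm receives the data and a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[-H,H]$-valued functions, with the convention $f_{H+1}=0$. It may randomize. It is *proper* if its output always lies in $\mathcal F$. The Bellman error and the variance term are
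$$\mathcal E(f)=\frac1H\sum_h\|f_h-\mathcal T_hf_{h+1}\|_{\mu_h}^2,\qquad \mathcal V(f)=\frac1H\sum_h\mathbb E_{\mu_h}{\rm Var}\big(r+V_{f_{h+1}}(s')\mid s,a\big).$$

We assume neither realizability nor completeness. The only assumption concerns the data.

**Assumption 1 (One-step coverage).** For $h<H$ and every action $a$, we have $\nu_h(\cdot)\le\kappa_h\,\mu_{h+1}(\cdot,a)$.

Necessarily $\kappa_h\ge1$. Assumption 4 of Duan et al. implies this condition with $\kappa_h=A\widetilde C$. From now on $H$ and $\kappa=(\kappa_h)$ are fixed, and an *instance* is an MDP, data distribution and class satisfying Assumption 1. Define
$$\Lambda=1+\kappa_1+\kappa_1\kappa_2+\dots+\kappa_1\cdots\kappa_{H-1},\qquad m=\sqrt{\Lambda-1},\qquad\theta=m/\sqrt\Lambda .$$

**Definition 3.1 (Remainder).** For $K\ge1$ and $B\ge0$, let
$${\rm Rem}_{K,B}(\hat f)=\mathbb E\Big[\Big(\mathcal E(\hat f)-\min_{f\in\mathcal F}\{K\mathcal E(f)+B\mathcal V(f)\}\Big)_+\Big],\qquad {\rm Rem}_K={\rm Rem}_{K,0}.$$
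An algorithm *attains* $(K,B)$ if, for every $M$, its remainder tends to zero as $n\to\infty$, uniformly over instances with $\max_h|\mathcal F_h|\le M$.

For a proper algorithm, ${\rm Rem}_1$ is the expected excess risk. In general, taking the positive part ensures that a small remainder gives an oracle inequality in probability.

## 4 Results for Proper Algorithms

For $\lambda\in[0,1]$, put $z=(1-\lambda)\theta$ and
$$K_\lambda=\frac{1+z}{1-z},\qquad B_\lambda=\frac{\lambda^2}{(1-z)\big(\lambda+z/(2m^2)\big)}.$$
This curve joins $(K_1,B_1)=(1,1)$ to $(K_0,B_0)=\big((\sqrt\Lambda+\sqrt{\Lambda-1})^2,\,0\big)$.

### 4.1 Lower bound

**Theorem 4.1.** Suppose that no $\lambda\in[0,1]$ satisfies both $K\ge K_\lambda$ and $B\ge B_\lambda$. For every proper algorithm, every $n$ and every even $S$, there is a single-action instance with $S+5$ states, deterministic rewards and $|\mathcal F_h|\le2$ on which
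$${\rm Rem}_{K,B}(\hat f)\ge c\min\{1,\sqrt S/n\}.$$
Here $c$ depends only on $K,B,H,\kappa$.

### 4.2 Interpolated minimax algorithm

Let $\hat\ell_h(g,f)=\frac1n\sum_{\mathcal D_h}(g(s,a)-r-V_f(s'))^2$, and define
$$\hat L_\lambda(f)=\frac1H\sum_h\Big[\hat\ell_h(f_h,f_{h+1})-(1-\lambda)\min_{g\in{\rm conv}\,\mathcal F_h}\hat\ell_h(g,f_{h+1})\Big].$$
For $\lambda=1$ this is $\hat L_{\rm B}$. For $\lambda=0$ it is the minimax loss with helper class ${\rm conv}\,\mathcal F$, which need not approximate any backup.

**Theorem 4.2 (Rademacher complexity).** For every $\lambda\in[0,1]$, a minimizer $\hat f$ of $\hat L_\lambda$ over $\mathcal F$ satisfies
$${\rm Rem}_{K_\lambda,B_\lambda}(\hat f)\le cK_\lambda\Big[\sum_h\big(\mathcal R_n^{\mu_h}(\mathcal F_h)+\mathcal R_n^{\nu_h}(V_{\mathcal F_{h+1}})\big)+\frac{H^2}{\sqrt n}\Big].$$

**Corollary 4.3.** Some proper algorithm attains $(K,B)$ if and only if $K\ge K_\lambda$ and $B\ge B_\lambda$ for some $\lambda\in[0,1]$.

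The proof splits the Bellman error into a part that single samples reveal and a part that they hide. The hidden part cannot be estimated. Its *difference* between two candidates, however, is controlled by their revealed parts (Lemma A.1).

As $\Lambda\to\infty$ with $K_\lambda$ bounded, $B_\lambda$ tends to one. Without a coverage assumption, therefore, no finite leading constant lets a proper algorithm remove any fraction of the variance term. Minimizing the biased loss $\hat L_{\rm B}$, which always attains $(1,1)$, is then optimal.

## 5 Results for Improper Algorithms

We now allow arbitrary outputs and require $B=0$.

### 5.1 Lower bound

**Theorem 5.1.** Let $K=(1+\gamma)\Lambda\in[1,\frac32\Lambda]$, $n\ge2$ and $2\le M\le e^n$. Put $\varrho=\log(2+M/\sqrt n)/n$. For every algorithm there is a finite single-action instance with $|\mathcal F_h|\le M$ on which
$${\rm Rem}_K(\hat f)\ge c\Big(\gamma_-^2+\frac{\varrho}{\gamma_++\varrho^{1/3}}\Big).$$
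Here $c$ depends only on $H,\kappa$.

### 5.2 Fitted Q-iteration (FQI) over the convex hull

**Algorithm 1** (parameters $\eta\in[0,\frac14]$ and $t\ge0$).

1. Set $\hat f_{H+1}=0$. For $h=H,\dots,1$, set $\hat f_h=f_w$, where the mixture $w$ on $\mathcal F_h$ minimizes
$$(1-\eta)\,\hat\ell_h(f_w,\hat f_{h+1})+\eta\int\hat\ell_h(f,\hat f_{h+1})\,dw(f).$$
If $t=0$, return $\hat f$.
2. Let $\hat\delta=\hat f_1(s,a)-r-V_{\hat f_2}(s')$, $U_f=V_f-V_{\hat f_2}$ and $U_w=\int U_f\,dw$. Let ${\rm clip}$ denote truncation to $[-3Ht,3Ht]$, and let $\Phi(x)=\int_0^x{\rm clip}(y)\,dy$. Choose a mixture $w$ on $\mathcal F_2$ minimizing
$$\sum_{\mathcal D_1}\Big[\Phi(U_w(s'))-t\hat\delta\,U_w(s')+\frac t{16}\int U_f(s')^2\,dw(f)\Big].$$
3. Return $\tilde f$, where $\tilde f_2(s,a)=\hat f_2(s,a)+{\rm clip}(U_w(s))$ and $\tilde f_h=\hat f_h$ for $h\ne2$.

With $\eta=t=0$, this is FQI over ${\rm conv}\,\mathcal F$.

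**Theorem 5.2 (FQI, Rademacher complexity).** For $\eta=t=0$,
$${\rm Rem}_\Lambda(\hat f)\le28\Lambda\sum_h\mathcal R_n^{\mu_h}(\mathcal F_h).$$

By Theorem 5.1, no algorithm has a smaller leading constant.

Convexification matters even when $\Lambda=H$. Take one state, one action, final reward $(2/3)^H$, no other rewards, and $\mathcal F_h=\{0,(2/3)^{h-1}\}$. FQI over $\mathcal F$ selects the nonzero function at every step. Its Bellman error is at least $(9/4)^H/9$ times that of the zero function.

For faster rates, let $f^\dagger$ minimize $\mathcal E$ over $\mathcal F$. Let $r_h^\star$ be the critical radius of $\mathcal F_h$ at $f_h^\dagger$ under $\mu_h$, and let $\tilde r^\star$ be that of $V_{\mathcal F_2}$ at $V_{f_2^\dagger}$ under $\nu_1$. Put
$$\Delta=\tfrac1n+\max_hr_h^\star,\qquad\tilde\Delta=\Delta+\tilde r^\star .$$

**Theorem 5.3 (FQI, local Rademacher complexity).**

(a) For $0<\gamma\le1$, $\eta=\gamma/(4H)$ and $t=0$,
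$${\rm Rem}_{(1+\gamma)\Lambda}(\hat f)\le c\Lambda H^3\Delta/\gamma.$$

(b) For $0<t\le1/(2\Lambda)$ and $\eta=t/(4H)$,
$${\rm Rem}_{(1-t/2)\Lambda}(\tilde f)\le c\Lambda\big(Ht^2+H^3\tilde\Delta/t\big).$$

Part (b) explains the exponent $2/3$. FQI comes close to the factor $\Lambda$ only if its first-step residual is nearly a function of the *next* state. A regression on the next state can then remove a fraction $t$ of the error, at additive cost $t^2$. This margin pays for localization, which costs $\tilde\Delta/t$.

## 6 Examples

**Finite classes.** Let $\mathfrak M_n(K,M)$ be the minimax value of ${\rm Rem}_K$ over instances with $|\mathcal F_h|\le M$. Write
$$\Psi(\gamma,x)=\gamma_-^2+\frac{x}{\gamma_++x^{1/3}}.$$

**Proposition 6.1.** In the parameter range of Theorem 5.1, with constants depending only on $H,\kappa$,
$$\Psi\Big(\gamma,\frac{\log(2+M/\sqrt n)}n\Big)\lesssim\mathfrak M_n\big((1+\gamma)\Lambda,M\big)\lesssim\Psi\Big(\gamma,\frac{\log M}n\Big).$$
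The two sides match when $M$ is bounded and when $M\ge n$. In both cases $\mathfrak M_n(\Lambda,M)\asymp(\log M/n)^{2/3}$.

*Proof.* The lower bound is Theorem 5.1. Put $x=\log M/n$. Finite classes have critical radius at most $cHx$ (Duan et al., Lemma D.1). There are three cases.

- If $\gamma\ge x^{1/3}$, use Theorem 5.3(a).
- If $-1/(4\Lambda)\le\gamma<x^{1/3}$, use Theorem 5.3(b) with $t=\min\{1/(2\Lambda),\,2\gamma_-+x^{1/3}\}$.
- Otherwise output zero, whose error is at most $1\le16\Lambda^2\gamma^2$. ∎

**Linear functions.** A bounded $d$-dimensional linear class has $r_h^\star\le2d/n$ (Duan et al., Proposition 6.2). At leading constant $(1+\gamma)\Lambda$ with $0<\gamma\le1$, the remainder is thus at most $c\Lambda H^3d/(\gamma n)$.

**Data distributions.** With one action and $\mu_{h+1}=\nu_h$, we have $\Lambda=H$. The optimal constants are then $H$ for improper algorithms and $(\sqrt H+\sqrt{H-1})^2$ for proper ones. If the $\mu_h$ are the occupancy measures of the uniform policy, the upper bounds hold with $\Lambda=1+A+\dots+A^{H-1}$.

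## 7 Conclusion

Without double samples or completeness, the Bellman error still admits oracle inequalities that do not depend on the number of states. Simple variants of FQI and of the minimax algorithm achieve the best possible constants.

Three points are not settled here: the improper trade-off for $B>0$, the logarithmic gap in Proposition 6.1 for intermediate $M$, and the optimal dependence of the remainders on $H$ and $\kappa$. The lower bounds concern the Bellman error itself, and we do not claim optimality for the value of the greedy policy.

## References

- P. Amortila, N. Jiang, C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. ICML, 2023.
- A. Antos, C. Szepesvári, R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 2008.
- L. Baird. Residual algorithms: reinforcement learning with function approximation. ICML, 1995.
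- P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.
- O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.
- O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT, 2019.
- J. Chen, N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.
- B. Dai et al. SBEED: convergent reinforcement learning with nonlinear function approximation. ICML, 2018.
- Y. Duan, C. Jin, Z. Li. Risk bounds and Rademacher complexity in batch reinforcement learning. arXiv:2103.13883, 2021.
- A. Farahmand, C. Szepesvári. Model selection in reinforcement learning. *Machine Learning*, 2011.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. COLT, 2022.
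- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. COLT, 2024.
- G. Lecué, P. Rigollet. Optimal learning with Q-aggregation. *Ann. Statist.*, 2014.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
- R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.
- W. Mou, A. Pananjady, M. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.
- B. Scherrer. Should one compute the temporal difference fix point or minimize the Bellman residual? ICML, 2010.
- R. Sutton, A. Barto. *Reinforcement Learning: An Introduction*, 2nd ed., 2018.
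- J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.
- L. van der Laan, N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2025.
- L. van der Laan, V. Syrgkanis, N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.
- T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.

## A Proof of Results for the Minimax Algorithm (Theorem 4.2)

Norms at step $h$ refer to the law of a step-$h$ tuple. For $f\in\mathcal F$, let $p_h$ be the projection of $\mathcal T_hf_{h+1}$ onto the closed convex hull of $\mathcal F_h$ in $L^2(\mu_h)$. Set
$$q_h=\mathcal T_hf_{h+1}-p_h,\qquad e_h=r+V_{f_{h+1}}(s')-\mathcal T_hf_{h+1},\qquad J_h^2=\|f_h-\mathcal T_hf_{h+1}\|^2-\|q_h\|^2.$$
The projection inequality gives $J_h^2\ge\|f_h-p_h\|^2$. Define nonnegative numbers $J,I,N$ by
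$$J^2=\sum_hJ_h^2,\qquad I^2=\sum_h\|q_h\|^2,\qquad N^2=\sum_h\|e_h\|^2.$$
Then $H\mathcal E(f)=J^2+I^2$ and $H\mathcal V(f)=N^2$. Hats denote the same quantities for $\hat f$.

**Lemma A.1.** For any $f,\hat f\in\mathcal F$,
$$(I-\hat I)^2+(N-\hat N)^2\le m^2(J+\hat J)^2.$$

*Proof.* Put $D_h^2=\|q_h-\hat q_h\|^2+\|e_h-\hat e_h\|^2$. Projection onto a closed convex set is firmly nonexpansive, so
$$\|p_h-\hat p_h\|^2+\|q_h-\hat q_h\|^2\le\|\mathcal T_hf_{h+1}-\mathcal T_h\hat f_{h+1}\|^2.$$
Adding $\|e_h-\hat e_h\|^2$ turns the right side into $\|V_{f_{h+1}}-V_{\hat f_{h+1}}\|_{\nu_h}^2$. For $h<H$, Lemma D.1 and the triangle inequality now give
$$\|p_h-\hat p_h\|^2+D_h^2\le\kappa_h\big(J_{h+1}+\hat J_{h+1}+\|p_{h+1}-\hat p_{h+1}\|\big)^2.$$
At $h=H$ the left side vanishes. Apply Lemma D.2 with $k=2$, $\eta=\xi_h=0$ and
$$\beta_h=J_h+\hat J_h,\qquad x_{h+1}=\|p_h-\hat p_h\|/\sqrt{\kappa_h},\qquad y_{h+1}=D_h/\sqrt{\kappa_h}.$$
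Since $\kappa_h\Lambda_{h+1}\le m^2$, we obtain $\sum_hD_h^2\le m^2\sum_h(J_h+\hat J_h)^2$. The claim follows from the triangle inequality on both sides. ∎

Put $z'=z/(2m^2)=(1-\lambda)(1-\theta^2)/(2\theta)$. For arbitrary reals $J,I,N,\hat J,\hat I,\hat N$, let
$$X=J^2-\hat J^2+\lambda(I^2+N^2-\hat I^2-\hat N^2),\qquad Y=m^2(J+\hat J)^2-(I-\hat I)^2-(N-\hat N)^2.$$
Comparing coefficients verifies the identity
$$\begin{aligned}&(1-z)\big[K_\lambda(J^2+I^2)+B_\lambda N^2-\hat J^2-\hat I^2\big]\\&\quad=X+z'Y+\frac z2(J-\hat J)^2+\frac{1-\lambda}{2\theta}\big((1+\theta)I-(1-\theta)\hat I\big)^2+\frac{\big((\lambda+z')\hat N-z'N\big)^2}{\lambda+z'}.\end{aligned}\tag{1}$$

*Proof of Theorem 4.2.* Let
$$\epsilon=4\sum_h\ \sup_{g\in{\rm conv}\,\mathcal F_h,\ f\in\mathcal F_{h+1}}\big|\hat\ell_h(g,f)-\mathbb E\hat\ell_h(g,f)\big|.$$
By symmetrization and contraction, $\mathbb E\epsilon/H$ is at most a constant times the bracket in the theorem.

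Replacing each $\hat\ell_h$ by its expectation turns $H\hat L_\lambda(f)$ into $J^2+\lambda(I^2+N^2)$. Hence $X\ge-\epsilon$ for the minimizer $\hat f$ and every $f\in\mathcal F$. Lemma A.1 gives $Y\ge0$. After replacing $J$ by $\sqrt{J^2+\epsilon}$, both $X$ and $Y$ are nonnegative. Identity (1) then yields
$$\mathcal E(\hat f)\le K_\lambda\mathcal E(f)+B_\lambda\mathcal V(f)+K_\lambda\epsilon/H.\qquad∎$$

## B Proof of Results for FQI (Theorems 5.2 and 5.3)

Write
$$\beta_h=\|f_h^\dagger-\mathcal T_hf_{h+1}^\dagger\|,\qquad\hat\beta_h=\|\hat f_h-\mathcal T_h\hat f_{h+1}\|,\qquad x_h=\|\hat f_h-f_h^\dagger\|.$$

### B.1 Analyzing the backward pass

**Lemma B.1.** There are random variables $\xi_h\ge0$ such that
$$\hat\beta_h^2+(1-2\eta)x_h^2\le\|f_h^\dagger-\mathcal T_h\hat f_{h+1}\|^2+\xi_h.\tag{2}$$
They satisfy $\mathbb E\xi_h\le28H\mathcal R_n^{\mu_h}(\mathcal F_h)$ if $\eta=0$, and $\mathbb E\xi_h\le cH^2\Delta/\eta$ if $\eta>0$.

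*Proof.* Condition on the data of the later steps. Let $\varepsilon=r+V_{\hat f_{h+1}}(s')-f_h^\dagger(s,a)$, so that $|\varepsilon|\le3H$. Put
$$d_f=f-f_h^\dagger,\qquad d_w=\int d_f\,dw,\qquad\phi(d)=-2\varepsilon d+2(1-\eta)d^2.$$
Along the segment from the point mass at $f_h^\dagger$ to the minimizing mixture $w$, the objective has nonpositive derivative at $w$. This reads
$$P_n\Big[\phi(d_w)+\eta\int d_f^2\,dw\Big]\le0.$$
Consequently $P\phi(d_w)\le\xi_h$, where
$$\xi_h=\sup_w\Big\{(P-P_n)\phi(d_w)-\frac\eta2\int\|d_f\|^2dw\Big\}+\eta\sup_f\Big\{(P-P_n)d_f^2-\frac12\|d_f\|^2\Big\}.$$
Expanding the squares shows that $P\phi(d_w)\le\xi_h$ is exactly (2). On $[-2H,2H]$, the function $\phi$ is $14H$-Lipschitz and $d\mapsto d^2$ is $4H$-Lipschitz. Lemma E.1 bounds both suprema. ∎

By Jensen's inequality and Lemma D.1, the norm on the right of (2) is at most $\beta_h+\sqrt{\kappa_h}x_{h+1}$. Lemma D.2 with $k=1$ gives
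$$H\mathcal E(\hat f)\le\Lambda\Gamma,\qquad\text{where }\Gamma=(1-2\eta)^{-H}\Big(H\mathcal E(f^\dagger)+\sum_h\xi_h\Big).$$
Taking $\eta=0$ proves Theorem 5.2. For $\eta=\gamma/(4H)$ we have $(1-2\eta)^{-H}\le(1-\gamma/2)^{-1}\le1+\gamma$, which proves Theorem 5.3(a).

### B.2 Analyzing the correction

We work with functions of a step-1 tuple. Let
$$U=U_{f_2^\dagger}(s'),\qquad\hat b=\hat f_1-\mathcal T_1\hat f_2,\qquad e=U-\theta^2\hat b,\qquad v={\rm clip}(U_w(s')),$$
where $w$ is the mixture chosen in step 2 of Algorithm 1. The first lemma shows that $e$ is small whenever the preceding bound is nearly tight.

**Lemma B.2.** $\displaystyle\ \hat\beta_1^2+\tfrac12\|e\|^2+\frac{\Lambda}{\Lambda-1}\sum_{h\ge2}\hat\beta_h^2\le\Lambda\Gamma.$

*Proof.* Let $b=f_1^\dagger-\mathcal T_1f_2^\dagger$ and $u=\mathbb E[U\mid s,a]$. Then $b+u=f_1^\dagger-\mathcal T_1\hat f_2=\hat b+f_1^\dagger-\hat f_1$. Direct expansion gives
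$$\Lambda\Big(\|b\|^2+\frac{\|U\|^2}{m^2}\Big)=\|b+u\|^2+\frac{\Lambda^2}{m^2}\|u-\theta^2(b+u)\|^2+\frac\Lambda{m^2}\|U-u\|^2.$$
The last two terms sum to at least $\|U-\theta^2(b+u)\|^2$, which is at least $\frac12\|e\|^2-x_1^2$. Lemma D.1 gives $\|U\|^2/m^2\le x_2^2/\Lambda_2$. Combining these facts with (2) at $h=1$,
$$(1-2\eta)\big(\hat\beta_1^2+\tfrac12\|e\|^2\big)\le\Lambda\big(\beta_1^2+\xi_1+x_2^2/\Lambda_2\big).$$
Add $\Lambda\sum_{h\ge2}\hat\beta_h^2/\Lambda_h$ to both sides and apply Lemma D.2 with $k=2$. The claim follows because $\Lambda_h\le\Lambda-1$ for $h\ge2$. ∎

**Lemma B.3.** There is $\zeta\ge0$ with $\mathbb E\zeta\le cH^2(t^2+\tilde\Delta/t)$ such that
$$\langle t\hat\delta-v,U\rangle\le\tfrac t8\|U\|^2+\zeta.$$

*Proof.* Condition on $\mathcal D_2,\dots,\mathcal D_H$. Since $|\hat\delta|\le3H$, we have $(t\hat\delta-v)U_w\le9H^2t^2/4$ pointwise: the product is nonpositive where clipping occurs, and elsewhere it equals $t\hat\delta U_w-U_w^2$.

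Optimality of $w$ in the direction of the point mass at $f_2^\dagger$ therefore gives
$$P_nG\le9H^2t^2/4,\qquad\text{where }G=(t\hat\delta-v)U+\frac t{16}\int(U_f^2-U^2)\,dw.$$
Put $T=\int\|U_f-U\|^2dw$. From $\|U_f\|^2\ge\frac12\|U_f-U\|^2-\|U\|^2$ we get
$$PG\ge\langle t\hat\delta-v,U\rangle+\frac t{32}T-\frac t8\|U\|^2.$$
It remains to bound the expected positive part of $(P-P_n)G-tT/32$. We split $G$ into four terms, noting that $U_f-U=V_f-V_{f_2^\dagger}$.

1. The term $({\rm clip}\,U-{\rm clip}\,U_w)U$ is $2H$-Lipschitz in $U_w-U$. With offset $tT/64$, Lemma E.1 bounds its contribution by $cH^2\tilde\Delta/t$.
2. The term $\frac t{16}\int(U_f^2-U^2)dw$, with the remaining offset $tT/64$, contributes at most $ctH^2\tilde\Delta$. This is Lemma E.1 applied to point masses.
3. For $t(\hat f_1-f_1^\dagger)U$, apply Lemma E.1 to $\mathcal F_1$ with $\phi(d)=dU$ and offset coefficient $t$. That offset is at most $4H^2t$, so the contribution is at most $cH^2(t^2+\Delta)$.
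4. The remaining term is a fixed function bounded by $12H^2t$. It contributes at most $12H^2t/\sqrt n\le6H^2(t^2+1/n)$. ∎

*Proof of Theorem 5.3(b).* Substitute $U=\theta^2\hat b+e$ in Lemma B.3. We have
$$\langle\hat\delta,\hat b\rangle=\hat\beta_1^2,\qquad\theta^2\ge\tfrac12,\qquad|t\hat\delta-v|\le6Ht,\qquad\|U\|^2\le2\hat\beta_1^2+2\|e\|^2.$$
It follows that
$$-2\langle v,\hat b\rangle\le-t\hat\beta_1^2+t\|e\|^2+24Ht\|e\|+4\zeta.$$
The correction is the same for all actions, so the step-1 residual of $\tilde f$ is $\hat b-\mathbb E[v\mid s,a]$. Use $24Ht\|e\|\le\frac18\|e\|^2+cH^2t^2$ and $t\le\frac14$. The squared norm of this residual is then at most
$$(1-t)\big(\hat\beta_1^2+\tfrac12\|e\|^2\big)+cH^2t^2+4\zeta.$$
At step 2, the squared residual is at most
$$(\hat\beta_2+3Ht)^2\le\big(1+\tfrac1{2\Lambda}\big)\hat\beta_2^2+c\Lambda H^2t^2.$$
Later residuals are unchanged. Since $t\le1/(2\Lambda)$, we have $1+\frac1{2\Lambda}\le(1-t)\frac\Lambda{\Lambda-1}$. Lemma B.2 now yields
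$$H\mathcal E(\tilde f)\le(1-t)\Lambda\Gamma+c\Lambda H^2t^2+4\zeta.$$
Finally, $(1-t)(1-2\eta)^{-H}\le(1-t)/(1-t/2)\le1-t/2$. The bounds on $\mathbb E\xi_h$ and $\mathbb E\zeta$ finish the proof. ∎

## C Proof of Lower Bounds (Theorems 4.1 and 5.1)

### C.1 Hard instance construction

Fix a finite probability space $(\Omega,\rho)$ and $p\in(0,1]$. Norms and moments of functions on $\Omega$ refer to $\rho$. A *world* consists of a mean reward $y:\Omega\to[0,1]$ and a type map $\tau:\Omega\to[Z]$ that takes each value with positive probability.

Let $Z$ divide $S$. Draw a labelling $\ell:[S]\to[Z]$ uniformly among those whose fibers have equal size. Put $C_h=\kappa_1\cdots\kappa_{h-1}$, so that $\sum_{h\ge2}C_h=m^2$. There is one action.

- **States.** The state space is the disjoint union of $[S]$, $\Omega$ and $\{\circ\}$.
- **Transitions.** At step 1, state $i\in[S]$ moves to $\omega\sim\rho(\cdot\mid\tau=\ell_i)$. All other transitions are self-loops.
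- **Rewards.** At step $H$, state $\omega$ pays a reward with mean $y(\omega)$. All other rewards vanish.
- **Data.** Set $\mu_1(i)=p\,\rho(\tau=\ell_i)Z/S$. For $h\ge2$, set $\mu_h=(p/C_h)\rho$ on $\Omega$. All remaining mass is on $\circ$.

Then $\nu_h=(p/C_h)\rho+(1-p/C_h)\delta_\circ$, so Assumption 1 holds. For $v:\Omega\to\mathbb R$, let $\Pi v=\mathbb E[v\mid\tau]-\mathbb Ev$ and
$$L(v)=\|\Pi v\|^2+\|v-y\|^2/m^2.$$
Define $f^v$ by $f^v_1=\mathbb Ev$ on $[S]$, by
$$f^v_h=y+\frac{C_h+\dots+C_H}{m^2}(v-y)\quad\text{on }\Omega\text{ for }h\ge2,$$
and by zero elsewhere. Its residual at step $h\ge2$ is $C_h(v-y)/m^2$. Hence
$$f_2^v=v,\qquad H\mathcal E(f^v)=pL(v),\qquad L(y-\theta^2\Pi y)=\|\Pi y\|^2/\Lambda.\tag{3}$$
If rewards are deterministic, then also $H\mathcal V(f^v)=p\,\mathbb E{\rm Var}(v\mid\tau)$.

Below, each world comes with one function $v$ taking values in $[0,1]$. The class $\mathcal F_h$ collects the corresponding $f_h^v$ over all worlds, so it is the same in every world.

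**Lemma C.1.** Fix a world, and average over $\ell$.

(i) If $g_1$ is constant on $[S]$, then $H\mathcal E(g)\ge pL(g_2)$. For the output $\hat f$ of any algorithm,
$$\mathbb E[H\mathcal E(\hat f)\mid\mathcal D,\hat f]\ge p(1-nZ/S)L(\hat f_2).$$

(ii) The law of the data is within total variation distance $n^2p^2Z/(2S)$ of a law $\mathbb Q_y$ that does not depend on $\tau$, and that depends on $y$ only through the step-$H$ rewards.

*Proof.* (i) On $\Omega$, the residuals of $g$ at steps $2,\dots,H$ sum to $g_2-y$. By Cauchy–Schwarz they contribute at least $p\|g_2-y\|^2/m^2$. If $g_1$ is constant, step 1 contributes at least $p\|\Pi g_2\|^2$.

In general, a step-1 observation $(i,\omega)$ has probability $p(Z/S)\rho(\omega)\mathbf 1[\ell_i=\tau(\omega)]$. The posterior of $\ell$ is therefore uniform on the labellings consistent with the data. If $S'$ states of $[S]$ are unseen, each of them carries each label with posterior probability at least $(S/Z-n)/S'$. Whatever value $\hat f_1$ takes at such a state, its expected contribution is at least $p(1-nZ/S)\|\Pi\hat f_2\|^2/S'$. Sum over the unseen states.

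(ii) Erase the identities of the sampled states of $[S]$. The rest of the data has a law that depends on neither $\ell$ nor $\tau$. Given the rest, and given that no identity repeats, symmetry makes the identities a uniformly random sequence of distinct elements.

Let $\mathbb Q_y$ fill them in this way whenever that is possible, and in a fixed way otherwise. The two laws can be coupled to agree unless a repetition occurs. This has probability at most $\binom n2p^2Z/S$. ∎

For improper algorithms we take $p=1$ and use the following consequence.

**Lemma C.2.** Let $\epsilon>0$, and let $S$ be large enough in terms of $n,Z,K,\epsilon$. Suppose that in some world, $L(\hat f_2)\ge KL(v)+\epsilon$ with $\mathbb Q_y$-probability at least $\frac14$. Then ${\rm Rem}_K(\hat f)\ge\epsilon/(16H)$ for some labelling.

*Proof.* For large $S$, the event has true probability at least $\frac18$. Since $L(v)\le2$, on this event we also have $(1-nZ/S)L(\hat f_2)\ge KL(v)+\epsilon/2$ for large $S$. Apply Lemma C.1(i), equation (3), and conditional Jensen's inequality for the positive part. ∎

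### C.2 Proof of Theorem 4.1

The hypothesis forces $K=K_{\lambda_0}$ and $B<B_{\lambda_0}$ for some $\lambda_0\in(0,1]$. The curve is continuous and $K_\lambda$ is strictly decreasing in $\lambda$. So some $\lambda\in(0,1)$ has $K<K_\lambda$ and $B<B_\lambda$.

We build an instance with equality in (1). Choose positive numbers with
$$(1-\theta)\hat I=(1+\theta)I,\qquad(\lambda+z')\hat N=z'N,\qquad I^2+N^2=\hat I^2+\hat N^2=1.$$
This is possible because the first two equations give $\hat I>I$ and $\hat N<N$, and each pair can be scaled freely. Choose $J=\hat J>0$ so that $Y=0$. Then $X=0$ as well, and (1) gives
$$J^2+\hat I^2=K_\lambda(J^2+I^2)+B_\lambda N^2.\tag{4}$$

Write $I=\cos\alpha$ and $\hat I=\cos\hat\alpha$, with angles in $(0,\pi/2)$. Let $\Omega=\{\pm1\}^2$, with coordinates $\phi_+,\phi_-$ that have mean zero and correlation $\cos(\alpha+\hat\alpha)$. They span a Euclidean plane in $L^2(\rho)$, in which we place them at angles $0$ and $\alpha+\hat\alpha$. On this plane, conditioning on $\phi_\pm$ is the orthogonal projection onto $\phi_\pm$.

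Let $u_+$ and $u_-$ be the unit vectors at angles $\alpha$ and $\hat\alpha$. Put $v_\pm=\frac12+bu_\pm$, with $b>0$ small enough that $v_\pm\in[0,1]$. World $\pm$ has type $\phi_\pm$ and function $v_\pm$. Both worlds have the deterministic reward $y=(v_++v_-)/2$.

Since $\|u_+-u_-\|^2=(I-\hat I)^2+(N-\hat N)^2=4m^2J^2$, in world $\pm$ we have
$$L(v_\pm)=b^2(J^2+I^2),\qquad\mathbb E{\rm Var}(v_\pm\mid\tau)=b^2N^2,\qquad L(v_\mp)=b^2(J^2+\hat I^2).$$
By (4) and Lemma C.1(i), any $\hat f\in\mathcal F$ with $\hat f_2=v_\mp$ has Bellman error exceeding $K\mathcal E(f^{v_\pm})+B\mathcal V(f^{v_\pm})$ by at least $pb^2(B_\lambda-B)N^2/H$.

Take $p=\min\{1,\sqrt S/(2n)\}$. Both data laws are then within $\frac14$ of $\mathbb Q_y$. Under $\mathbb Q_y$, one of the two values of $\hat f_2$ has probability at least $\frac12$. In the opposite world, the algorithm therefore errs with probability at least $\frac14$. Some fixed labelling gives the claimed bound. ∎

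### C.3 Proof of Theorem 5.1

It suffices to prove the two terms separately. In this subsection, constants may depend on $H$ and $\kappa$.

**The term $\gamma_-^2$.** Suppose $\gamma<0$. Let $\omega$ be a uniform sign and $y=(1+\omega)/2$. In one world $\tau$ is constant and $v=y$. In the other, $\tau=\omega$ and $v=y-\theta^2\Pi y$. Write $\hat f_2=x_0+x\omega/2$ on $\Omega$.

- If $x\le1+\gamma/4$, then in the first world $L(v)=0$ and $L(\hat f_2)\ge\gamma^2/(64m^2)$.
- Otherwise, in the second world, $L(\hat f_2)-KL(v)\ge(x^2-1-\gamma)/4\ge|\gamma|/8$ by (3).

One of these cases has $\mathbb Q_y$-probability at least $\frac12$, so Lemma C.2 applies.

**The statistical term.** Put $d=\lfloor M/2\rfloor$ and $\alpha=\min\{\frac12,\gamma_++\varrho^{1/3}\}$. Since $\varrho\le1$, we have $\gamma\le\alpha$ and $\varrho\le8\alpha^3$. For a small constant $c_1$, choose an integer $k\ge4$ such that $\beta=2\pi/k$ satisfies
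$$c_1\varrho/(4\alpha^2)\le\beta^2\le c_1\varrho/\alpha^2.$$
In particular $\beta^2\le8c_1\alpha$.

*Step 1: the worlds.* Let $\omega=(x,j_1,\dots,j_d)$ have independent coordinates. Here $x$ is a uniform sign, and each $j_l\in\mathbb Z_k$ has mass function $(2+\cos\beta j)/(2k)$. There are $2d$ worlds $u=(l,\pm)$, with types $\tau_u=j_l\pm x\bmod k$. By Bayes' rule,
$$\psi_u:=\mathbb E[x\mid\tau_u]=\pm\varphi(\tau_u),\qquad\varphi(j)=\frac{\sin\beta\,\sin\beta j}{2+\cos\beta\cos\beta j}.$$
All $\psi_u$ have the same squared norm,
$$\sigma^2=\frac{\sin^2\beta}{2k}\sum_j\frac{\sin^2\beta j}{2+\cos\beta\cos\beta j}\in\Big[\frac{\beta^2}{30},\frac{\beta^2}4\Big].$$
Moreover,
$$|\psi_{l,+}+\psi_{l,-}|\le6\beta^2,\qquad\langle\psi_u,\psi_{u'}\rangle=\sigma^4\ \text{ when }l\ne l'.\tag{5}$$
The first bound holds because $|\varphi'|\le3\beta^2$ on $\mathbb R$. The second follows from independence given $x$ and from $\mathbb E[\psi_u\mid x]=\sigma^2x$.

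Let $y_0=\frac12+\frac x4$. World $u$ has Bernoulli rewards with mean $y_u=y_0-\alpha\psi_u/4$, and function $v_u=y_u-\theta^2\Pi_uy_u\in[0,1]$. Since $\Pi_uy_u=(1-\alpha)\psi_u/4$, equation (3) gives
$$16KL_u(v_u)=(1+\gamma)(1-\alpha)^2\sigma^2\le(1-\alpha)\sigma^2.\tag{6}$$

*Step 2: an output succeeds in few worlds.* Call $\hat f$ *good for $u$* if $16L_u(\hat f_2)\le(1-\alpha/2)\sigma^2$. Writing $\hat f_2=y_0+e/4$, we have
$$16L_u(\hat f_2)=\|\psi_u+\Pi_ue\|^2+\frac{\|e+\alpha\psi_u\|^2}{m^2}\ge\sigma^2+2\Big(1+\frac\alpha{m^2}\Big)\langle\psi_u,e\rangle+\frac{\|e\|^2}{m^2}.$$
Suppose that $\hat f$ is good for every world in a nonempty set $W$, and let $\bar\psi$ be the average of $\psi_u$ over $W$. Averaging the last display over $W$ and minimizing over $e$ gives $(1-\alpha/2)\sigma^2\ge\sigma^2-3m^2\|\bar\psi\|^2$. That is,
$$\|\bar\psi\|^2\ge\alpha\sigma^2/(6m^2).$$
For small $c_1$ we have $9\beta^4\le\alpha\sigma^2/(12m^2)$. By (5), no output is then good for both $(l,+)$ and $(l,-)$. The worlds in $W$ thus have distinct indices $l$, and (5) gives $\|\bar\psi\|^2\le\sigma^2/|W|+\beta^4$. Hence $|W|\le12m^2/\alpha$. Every output is therefore good for at most a fraction
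$$q=\min\Big\{\frac12,\frac{6m^2}{\alpha d}\Big\}$$
of the worlds.

*Step 3: the data do not locate the world.* Bounding the Bernoulli divergence by the $\chi^2$ divergence,
$${\rm KL}(\mathbb Q_{y_u}\|\mathbb Q_{y_0})\le n\alpha^2\sigma^2/3\le c_1n\varrho.$$
Since $\alpha\ge c/\sqrt n$, we have $\log(1/q)\ge c\log(2+M/\sqrt n)=cn\varrho$, with $c$ independent of $c_1$. For small $c_1$, the divergence is thus less than $\frac16\log(1/q)$.

Draw $u$ uniformly. Under $\mathbb Q_{y_0}$, the output is good for $u$ with probability at most $q$. If it were good with probability at least $\frac34$ under $\mathbb Q_{y_u}$, data processing would bound the average divergence below by the binary divergence ${\rm kl}(\frac34,q)$. This is at least $\frac16\log(1/q)$ for $q\le\frac12$, a contradiction.

So in some world the output fails to be good with probability at least $\frac14$. By (6), Lemma C.2 applies with $\epsilon=\alpha\sigma^2/32\ge c\varrho/\alpha$. ∎

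## D Auxiliary Results

**Lemma D.1.** For $h<H$ and any $g,g'$, we have $\|V_g-V_{g'}\|_{\nu_h}^2\le\kappa_h\|g-g'\|_{\mu_{h+1}}^2$.

*Proof.* Integrate $(V_g-V_{g'})^2(s)\le\sum_a(g-g')^2(s,a)$ and use Assumption 1. ∎

Set $\kappa_H=1$, $\Lambda_H=1$, and $\Lambda_h=1+\kappa_h\Lambda_{h+1}$ for $h<H$. Then $\Lambda=\Lambda_1>\dots>\Lambda_H$ and $\kappa_1\Lambda_2=m^2$.

**Lemma D.2.** Let $0\le\eta<\frac12$ and $x_{H+1}=0$. Suppose that nonnegative numbers satisfy
$$(1-2\eta)(y_h^2+x_h^2)\le(\beta_h+\sqrt{\kappa_h}\,x_{h+1})^2+\xi_h\qquad(k\le h\le H).$$
Then
$$\frac{x_k^2}{\Lambda_k}+\sum_{h\ge k}\frac{y_h^2}{\Lambda_h}\le(1-2\eta)^{-(H-k+1)}\sum_{h\ge k}(\beta_h^2+\xi_h).$$

*Proof.* Denote the left side by $W_k$, and set $W_{H+1}=0$. By Cauchy–Schwarz,
$$(\beta_h+\sqrt{\kappa_h}x_{h+1})^2\le\Lambda_h\big(\beta_h^2+x_{h+1}^2/\Lambda_{h+1}\big),$$
where the last term is absent for $h=H$. Hence $(1-2\eta)W_h\le\beta_h^2+\xi_h+W_{h+1}$. Iterating gives the claim. ∎

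## E Useful Results for (Local) Rademacher Complexity

We use two published inequalities.

- **Contraction with an offset** (Meir and Zhang, 2003). If each $\phi_i$ is $L$-Lipschitz, then for arbitrary real functions $a_i$ and $b$ of an index $w$,
$$\mathbb E_\sigma\sup_w\Big\{\sum_i\sigma_i\phi_i(a_i(w))-b(w)\Big\}\le\mathbb E_\sigma\sup_w\Big\{L\sum_i\sigma_ia_i(w)-b(w)\Big\}.$$
- **Concentration** (Bousquet, 2002). Let $Z=\sup_gP_ng$ over centered functions with $|g|\le b$ and variance at most $v$. With probability at least $1-e^{-x}$,
$$Z\le2\mathbb EZ+\sqrt{2vx/n}+4bx/(3n).$$

**Lemma E.1.** Let $\mathcal U$ be a class of $[-H,H]$-valued functions with critical radius $r^\star$ at $u_o\in\mathcal U$. For a mixture $w$, put $d_w=\int(u-u_o)\,dw$ and $T(w)=\int\|u-u_o\|^2dw$. Let $\phi$, which may depend on the observation, vanish at zero and be $L$-Lipschitz on $[-2H,2H]$, with $L\ge H$. Then
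$$\Xi=\sup_w\{(P-P_n)\phi(d_w)-\eta T(w)\}$$
is nonnegative. It satisfies $\mathbb E\Xi\le2L\mathcal R_n(\mathcal U)$ for $\eta=0$, and $\mathbb E\Xi\le96L^2(r^\star+1/n)/\eta$ for $0<\eta\le1$.

*Proof.* The point mass at $u_o$ shows that $\Xi\ge0$. After symmetrization and contraction, the expression under the supremum is linear in $w$. With $a=\eta/(2L)\le1/H$, we obtain
$$\mathbb E\Xi\le2L\,\mathbb E\sup_{u\in\mathcal U}\Big\{\frac1n\sum_i\sigma_i(u-u_o)(x_i)-a\|u-u_o\|^2\Big\}.\tag{7}$$
This settles the case $\eta=0$.

For $\eta>0$, let $Z(v)$ be the supremum of $\frac1n\sum_i\sigma_i(u-u_o)(x_i)$ over $\|u-u_o\|^2\le v$. For $v>r^\star$, with probability at least $1-e^{-x}$,
$$Z(v)\le2\sqrt{r^\star v}+\sqrt{2vx/n}+3Hx/n\le av/4+8(r^\star+x/n)/a.$$
Apply this at $v_j=2^j\cdot32(r^\star+1/n)/a^2$ for every $j\ge0$, with $x+2^j$ in place of $x$. With probability at least $1-e^{-x}$, we get $Z(v_j)\le av_j/2+8x/(an)$ for all $j$ simultaneously.

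For each $u$, the least $j$ with $\|u-u_o\|^2\le v_j$ satisfies $v_j/2\le\|u-u_o\|^2+v_0/2$. On the event above, the supremum in (7) is therefore at most $av_0/2+8x/(an)$. Integrating over $x$ bounds its expectation by $24(r^\star+1/n)/a$, which proves the lemma. ∎
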